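\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\A}{{\mathcal A}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Ex}{{\rm E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Convergence of Payoff-based Learning\\
in PTZ Visual Sensor Networks:\\ A Flow Balance Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the payoff-based learning
algorithm of Hatanaka, Wasa and Fujita steers a network of Pan-Tilt-Zoom (PTZ)
cameras to the maximizers of its global objective. We first fix the
exploration rate and balance the probability flow across a cut, which
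determines the stationary weights of the joint actions up to constant factors.
The same estimate then bounds the time needed to reach a maximizer. Finally,
this time is so short that the decaying exploration rate of the algorithm can
be treated as constant while it elapses. The proof uses neither resistance
trees nor the ergodic theory of inhomogeneous Markov chains, and it yields a
rate of convergence.
\end{abstract}

\section{Introduction}

A network of PTZ cameras watching an unknown scene has to decide where each
camera should look, although the value of a view is known only after the image
has been taken. Hatanaka, Wasa and Fujita \cite{HWF} model this task as a
potential game and solve it with {\it Payoff-based Inhomogeneous Partially
Irrational Play} (PIPIP). Their main theorem states that the joint action
converges in probability to the set of global maximizers. A companion theorem
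treats a constant exploration rate.

Three features make the analysis harder than that of a Metropolis chain:
(i) each sensor remembers two rounds, (ii) explorations can overlap, so the
dynamics are not reversible, and (iii) the exploration rate varies with time.

This paper answers each of them with one elementary observation. For (i), the
network comes to rest within a bounded time unless someone explores, so it is
enough to watch it at rest. For (ii), a transition that needs several
explorations is never a cheaper way across a cut than the best unilateral move
across that cut. For (iii), the network finds a maximizer before the
exploration rate has changed appreciably.

\subsection*{Related Works and Contributions}

PIPIP was introduced by Goto, Hatanaka and Fujita \cite{GHF}, building on
\cite{MS} and \cite{ZM}. The proof in \cite{HWF} verifies that the process is a
regular perturbation and invokes Young's resistance tree theorem \cite{Young}.
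It then follows the Chu--Liu/Edmonds algorithm \cite{Edmonds} to show that
minimal trees contain only unilateral moves, and reverses a path in such a
tree. The decaying rate is handled by the criteria for weak and strong
ergodicity in \cite{IM}, with the summability condition on the stationary
distributions taken from \cite{ZM}. None of these steps occurs below. What we
keep from \cite{HWF} is the local picture: our Lemmas \ref{lem:rest} and
\ref{lem:exc} are quantitative forms of its Lemmas 5 and 6, and are proved here
from scratch. Our comparison is with the text of \cite{HWF}; we have not
examined the later journal article \cite{HWFCF}.

Chains with rare transitions have a general theory \cite{Tsitsiklis},
\cite{Catoni}, and vanishing noise in evolutionary models is studied in
\cite{Pak} and recently in \cite{BBF}. An appeal to this theory would move the
work into cycle decompositions, tree formulas or spectral estimates. We use
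none of its theorems, but we do borrow ideas from the annealing literature.
Balancing orders of magnitude across cuts is due to Connors and Kumar
\cite{CK}; see \cite{DKK} for stationary distributions. The observation on (ii)
is an instance of Hajek's weak reversibility \cite{Hajek}. Regarding an
annealing chain as nearly homogeneous over long intervals is the viewpoint of
Tsitsiklis \cite{Tsitsiklis}. Bounding the time to cross an edge by a mean
return time \cite{Kac} is a standard device for random walks \cite{AKLLR}.

On the quantitative side, \cite{WGHF} relates a design parameter of partially
irrational play to the probability of optimal actions, and \cite{Maddux} gives
finite-time bounds for log-linear learning and its perturbations.

This paper provides:
\begin{itemize}
\item a proof of both theorems of \cite{HWF} from one cut inequality, assuming
only basic facts on finite homogeneous Markov chains, and
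\item as by-products, error bounds, the removal of the lower threshold on the
parameter $\kappa$, and a wider range of exploration schedules.
\end{itemize}

\section{Sensor Network and Potential Game}

We recall the part of the model of \cite{HWF} on which the theorems depend.
Camera geometry and communication serve there to compute the utilities and are
not needed here.

\subsection{Actions and Constraints}

Sensor $i\in\{1,\dots,n\}$ has a finite set $\A_i$ of {\it actions} (pan, tilt
and zoom settings), and $\A=\A_1\times\dots\times\A_n$ is the set of
{\it joint actions}. From $a_i$ the sensor can move to the actions in a set
$\C_i(a_i)\subseteq\A_i$.

\begin{assumption}\label{ass:1}
For each $i$, the relation $b_i\in\C_i(a_i)$ is symmetric, the graph $G_i$ that
it defines on $\A_i$ is connected, and $|\C_i(a_i)|\ge3$ for all $a_i$.
\end{assumption}

Let $d_i$ be the distance in $G_i$, and let $D$ be the largest diameter of the
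graphs $G_i$. Write $a\sim b$ if $a,b\in\A$ differ in exactly one coordinate
$i$ and $b_i\in\C_i(a_i)$. This defines a connected graph $G$ on $\A$ with
distance $d(a,b)=\sum_i d_i(a_i,b_i)\le nD$.

\subsection{Objective and Utilities}

Let $\phi:\A\to{\mathbb R}$ be the global objective and
$\A^*=\arg\max_{a\in\A}\phi(a)$. The utility $U_i(a)$ is $\phi(a)$ minus the
value that the objective would have if sensor $i$ saw nothing. The subtracted
term does not depend on $a_i$, so
\begin{equation}
U_i(b)-U_i(a)=\phi(b)-\phi(a)
\quad\text{if $a\sim b$ and $a_i\ne b_i$}.
\label{eq:pot}
\end{equation}
We use the form of $U_i$ only through (\ref{eq:pot}), so the results hold for
constrained potential games in general. The following normalization is
Assumption 3 of \cite{HWF}.

\begin{assumption}\label{ass:2}
If $a\sim b$ and $a_i\ne b_i$, then $U_i(b)-U_i(a)<1/2$.
\end{assumption}

Define the {\it loss} $\psi(a)=\max\phi-\phi(a)$. There is nothing to prove if
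$\psi\equiv0$. Otherwise let $g$ be the smallest positive value of $\psi$ and
$H$ the largest. By (\ref{eq:pot}) and the two assumptions,
\begin{equation}
|\psi(a)-\psi(b)|<1/2\ \text{ for } a\sim b,
\qquad\text{and hence}\qquad g<1/2,\quad H<nD/2 .
\label{eq:lip}
\end{equation}

\section{Learning Algorithm}

Fix $\kappa\in(0,1]$. The initial joint action $a(0)=a(1)$ is uniformly
distributed in \cite{HWF} and may have any distribution here. At round
$k\ge2$, put $a=a(k-2)$, $b=a(k-1)$ and $\Delta_i=U_i(a)-U_i(b)$. Given the
{\it exploration rate} $\ve$, the sensors choose their actions $a_i(k)$
independently as follows.
\begin{itemize}
\item With probability $\ve$, sensor $i$ {\it explores}. It draws its action
uniformly from $\C_i(b_i)\setminus\{b_i\}$ if $\Delta_i\le0$, and from
$\C_i(b_i)\setminus\{a_i,b_i\}$ if $\Delta_i>0$.
\item If it does not explore and $\Delta_i\le0$, it plays $b_i$.
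\item If it does not explore and $\Delta_i>0$, it plays $b_i$ with conditional
probability $\kappa\ve^{\Delta_i}$ (the {\it irrational decision}) and $a_i$
otherwise.
\end{itemize}
With a constant $\ve$, this rule is called {\it Payoff-based Homogeneous
Partially Irrational Play} (PHPIP).

\begin{theorem}\label{thm:hom}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $p<1$. For every
sufficiently small $\ve>0$, PHPIP satisfies $\Prob[a(k)\in\A^*]>p$ for all
sufficiently large $k$.
\end{theorem}

PIPIP uses at round $k$ the rate
\begin{equation}
\ve(k)=k^{-1/N},\qquad N=n(D+1).
\label{eq:sched}
\end{equation}
By (\ref{eq:lip}) we have $N\ge 1+nD>1+2H$, and we need nothing else about $N$.

\begin{theorem}\label{thm:inh}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Then PIPIP satisfies
\[
\lim_{k\to\infty}\Prob[a(k)\in\A^*]=1 .
\]
More precisely, for the schedule (\ref{eq:sched}) or for $\ve(k)=k^{-1/N}$ with
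any other real $N>1+2H$,
\[
\Prob[a(k)\notin\A^*]=O\big(\ve(k)^{g}+\ve(k)^{\theta}\big),
\qquad \theta:=(N-1-2H)/3>0 .
\]
\end{theorem}

These statements contain Theorems 1 and 2 of \cite{HWF}. The second is stated
there for $1/(C-1)<\kappa\le1/2$, where $C=\max_{i,a_i}|\C_i(a_i)|$. For the
first, the proof in \cite{HWF} tacitly uses $\kappa>0$, and Appendix
\ref{app:zero} shows that this condition cannot be dropped.

\section{Stability Analysis}

\subsection{Preliminary: Two Facts on Stationary Chains}

Consider a finite homogeneous Markov chain and any stationary distribution
$\mu$ of it. Irreducibility and aperiodicity are not required. Let $T_x$ be the
first time $t\ge1$ at which the chain is in state $x$. Let $\R$ be a set of
states that is reached almost surely from every state. An {\it excursion} is
the piece of a trajectory from one visit to $\R$ to the next, and $Q(x,y)$ is
the probability that an excursion from $x\in\R$ ends at $y\in\R$. Both parts of
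the next lemma are classical.

\begin{lemma}\label{lem:basic}
For every $S\subseteq\R$,
\begin{equation}
\sum_{x\in S,\ y\in\R\setminus S}\mu(x)Q(x,y)
=\sum_{x\in\R\setminus S,\ y\in S}\mu(x)Q(x,y).
\label{eq:balance}
\end{equation}
For every state $x$ with $\mu(x)>0$,
\begin{equation}
\Ex_x[T_x]\le1/\mu(x).
\label{eq:kac}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Start the chain from $\mu$. Among the excursions beginning at times
$0,\dots,m-1$, those leaving $S$ and those entering $S$ alternate, so their
numbers differ by at most one. The expected numbers are $m$ times the two sides
of (\ref{eq:balance}). Let $m\to\infty$.

For $t=0,\dots,m$, the events ``the last visit to $x$ up to time $m$ is at time
$m-t$'' are disjoint and have probabilities $\mu(x)\Prob_x[T_x>t]$. Summing
over $t$ and letting $m\to\infty$ gives (\ref{eq:kac}).
\end{IEEEproof}

\subsection{Auxiliary Results}

Under PHPIP, $z(k)=(a(k-1),a(k))$ is a homogeneous Markov chain on
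\[
\BB=\{(a,b)\in\A\times\A \mid b_i\in\C_i(a_i)\cup\{a_i\}\text{ for all }i\}.
\]
Let $P_\ve$ be its transition matrix and $\mu$ any stationary distribution. We
assume $\ve\le1/(4n^2)$ from now on. The notation $X\lesssim Y$ means
$X\le KY$ with a constant $K$ that depends only on the game, on $\kappa$ and,
for PIPIP, on $N$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

A state $(a,a)$ is called a {\it rest state}. Let $\R$ be the set of rest
states. We identify $(a,a)$ with $a$, and so write $\mu(a)$, $Q(a,b)$ and
$T_a$. A round is {\it quiet} if no sensor explores in it.

\begin{lemma}\label{lem:rest}
From any state, $2n$ consecutive quiet rounds lead to a rest state.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix \ref{app:rest}.
\end{IEEEproof}

There are $2n^2$ opportunities to explore in $2n$ rounds, so
\begin{equation}
P_\ve^t(z,\BB\setminus\R)\le2n^2\ve\le1/2
\qquad\text{for all $z\in\BB$ and $t\ge2n$}.
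\label{eq:rest}
\end{equation}
In particular $\mu(\BB\setminus\R)\le2n^2\ve$, and $\R$ is reached from any
state in mean time at most $4n$. Thus Lemma \ref{lem:basic} applies. The
excursion probabilities are estimated as follows.

\begin{lemma}\label{lem:exc}
For all $a\ne b$ we have $Q(a,b)\lesssim\ve^{d(a,b)}$. If $a\sim b$, then
$Q(a,b)\asymp\ve^{1+\max\{0,\,\psi(b)-\psi(a)\}}$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix \ref{app:exc}.
\end{IEEEproof}

Inserting these estimates into (\ref{eq:balance}) gives the central lemma.

\begin{lemma}\label{lem:gibbs}
For all $a\in\A$ we have $\mu(a)\asymp\ve^{\psi(a)}$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix \ref{app:gibbs}.
\end{IEEEproof}

\subsection{Proof of Theorems}

\subsection*{Proof of Theorem \ref{thm:hom}}

Let $\Z=\{(a,b)\in\BB\mid b\notin\A^*\}$. We show that
\begin{equation}
P_\ve^t(z,\Z)\lesssim\ve^{g}+\frac{\ve^{-1-H}}{t}
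\qquad\text{for all $z\in\BB$ and $t\ge1$}.
\label{eq:main}
\end{equation}
The theorem follows by taking $\ve$ small and then $t=k-1$ large.

Fix $a^*\in\A^*$, and let $\tau\ge0$ be the first time at which the chain is at
rest at $a^*$. If $a\sim b$, then $\Ex_b[T_b]\ge Q(b,a)\Ex_a[T_b]$, since the
first excursion from $b$ ends at $a$ with probability $Q(b,a)$. Hence
(\ref{eq:kac}) and Lemmas \ref{lem:exc} and \ref{lem:gibbs} give
\[
\Ex_a[T_b]\le\frac{1}{\mu(b)Q(b,a)}
\asymp\ve^{-1-\max\{\psi(a),\psi(b)\}}\le\ve^{-1-H}.
\]
From any $z$ the chain comes to rest in mean time at most $4n$, and from there
a path of at most $nD$ edges of $G$ leads to $a^*$. Adding the mean times along
this path, we obtain $\Ex_z[\tau]\lesssim\ve^{-1-H}$.

Next, stationarity, (\ref{eq:rest}) and Lemma \ref{lem:gibbs} give, for every
$s\ge0$,
\[
\mu(a^*)P_\ve^s(a^*,\Z)\le\mu(\Z)\lesssim\ve+\ve^g\le2\ve^g,
\qquad\text{while}\qquad \mu(a^*)\asymp1 .
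\]
By the strong Markov property,
$P_\ve^t(z,\Z)\le\Prob_z[\tau>t]+\sup_{s}P_\ve^s(a^*,\Z)$. The first term is at
most $\Ex_z[\tau]/t$, and (\ref{eq:main}) follows. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:inh}}

We freeze the exploration rate during the last $L$ rounds up to round $k$. Put
$\ve=\ve(k)$, so that $k=\ve^{-N}$, and let $L=\lceil\ve^{-1-H-\theta}\rceil$.
By the definition of $\theta$,
\begin{equation}
\ve L\ge1,\qquad \ve^{-1-H}/L\le\ve^\theta,\qquad
\ve L^2/k\lesssim\ve^{N-1-2H-2\theta}=\ve^\theta .
\label{eq:L}
\end{equation}
In particular $L/k\to0$. Take $k$ so large that $L\le k/2$ and
$\ve\le1/(4n^2)$.

For $k-L<j\le k$ and each fixed $s>0$,
\[
0\le\ve(j)^s-\ve^s=\ve^s\big((k/j)^{s/N}-1\big)=O(\ve^sL/k).
\]
The entries of $P_\ve$ are fixed polynomials in $\ve$ and the finitely many
powers $\ve^{\Delta_i}$ with $\Delta_i>0$. In the row of a rest state they are
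polynomials in $\ve$ alone. So the total variation distance $\delta_j(z)$
between $P_{\ve(j)}(z,\cdot)$ and $P_\ve(z,\cdot)$ satisfies
\[
\delta_j(z)\lesssim\ve L/k\ \text{ for } z\in\R,\qquad
\delta_j(z)\lesssim L/k\ \text{ for } z\notin\R .
\]

Let $z(\cdot)$ be the PIPIP chain, and start a PHPIP chain $y(\cdot)$ with rate
$\ve$ from $y(k-L)=z(k-L)$. As long as the two agree, draw their next states
from a maximal coupling. They then first disagree at round $j$ with probability
at most $\Ex[\delta_j(y(j-1))]$. By (\ref{eq:rest}), the expected number of
states among $y(k-L),\dots,y(k-1)$ that lie outside $\R$ is at most
$2n+2n^2\ve L\lesssim\ve L$. Therefore
\[
\Prob[z(k)\ne y(k)]\lesssim L\cdot\frac{\ve L}{k}+\ve L\cdot\frac{L}{k}
\lesssim\ve^\theta .
\]
By (\ref{eq:main}) with $t=L$ and by (\ref{eq:L}), we also have
$\Prob[y(k)\in\Z]\lesssim\ve^g+\ve^\theta$. Adding the two bounds gives
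$\Prob[a(k)\notin\A^*]\lesssim\ve^g+\ve^\theta$. \hfill$\blacksquare$

\section{Conclusions}

We have derived both convergence theorems of \cite{HWF} from the estimate
$\mu(a)\asymp\ve^{\psi(a)}$, which follows from flow balance across cuts. Its
upper half says that suboptimal actions are rare, and its lower half says that
a maximizer is reached quickly. Since the latter happens before the exploration
rate has changed appreciably, only the chain with a constant rate had to be
analyzed. We have not tried to optimize the constants or the condition
$N>1+2H$.

\appendices

\section{Proof of Lemma \ref{lem:rest}}
\label{app:rest}

Call sensor $i$ {\it moving} in the state $(a,b)$ if $a_i\ne b_i$. In a quiet
round each sensor plays $a_i$ or $b_i$. So no sensor starts moving, and a
moving sensor keeps moving only by returning to $a_i$, which requires
$U_i(b)<U_i(a)$. Suppose that some sensor is moving and that none stops during
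two consecutive quiet rounds. Then the states are $(a,b),(b,a),(a,b)$, and a
moving sensor has both $U_i(b)<U_i(a)$ and $U_i(a)<U_i(b)$, which is absurd.
Hence the number of moving sensors drops in every two quiet rounds until it is
zero.

\section{Proof of Lemma \ref{lem:exc}}
\label{app:exc}

If an excursion contains an exploration, then it contains one in its first
round. By Lemma \ref{lem:rest}, each further exploration in it comes at most
$2n$ rounds after the preceding one. So an excursion with at least $d$
explorations has $d$ of them within $2nd$ rounds of its start. The decisions to
explore are independent events of probability $\ve$, whence
\begin{equation}
\Prob[\text{the excursion contains at least $d$ explorations}]
\le\binom{2n^2d}{d}\ve^d .
\label{eq:tail}
\end{equation}

During an excursion from $a$ to $b$, sensor $i$ walks from $a_i$ to $b_i$ in
$G_i$, so it uses at least $d_i(a_i,b_i)$ distinct actions other than $a_i$.
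The first use of each is an exploration. Summing over $i$ and applying
(\ref{eq:tail}) gives $Q(a,b)\lesssim\ve^{d(a,b)}$.

Now let $a\sim b$ with $a_i\ne b_i$. An excursion from $a$ to $b$ with only one
exploration must begin with $(a,a)\to(a,b)$. If sensor $i$ then returned to
$a_i$, we would have $U_i(a)>U_i(b)$, so it would stay there and the excursion
would end at $a$. The only such excursion is therefore
$(a,a)\to(a,b)\to(b,b)$. Its first step has probability $\asymp\ve$. By
(\ref{eq:pot}), its second step has probability $(1-\ve)^n$ if
$\psi(b)\le\psi(a)$, and $(1-\ve)^n\kappa\ve^{\psi(b)-\psi(a)}$ otherwise. The
product has the claimed order, whose exponent is below $3/2$ by
(\ref{eq:lip}). All other excursions from $a$ to $b$ contribute $O(\ve^2)$ by
(\ref{eq:tail}).

\section{Proof of Lemma \ref{lem:gibbs}}
\label{app:gibbs}

Put $f(a)=\mu(a)\ve^{-\psi(a)}$, and call $\max\{\psi(a),\psi(b)\}$ the
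{\it height} of an edge $a\sim b$. By Lemma \ref{lem:exc},
\begin{equation}
\mu(a)Q(a,b)\asymp f(a)\,\ve^{1+\max\{\psi(a),\psi(b)\}}
\qquad\text{for } a\sim b .
\label{eq:edge}
\end{equation}
Let $S$ be a nonempty proper subset of $\A$, and let $h$ be the least height of
an edge of $G$ between $S$ and $\A\setminus S$. By (\ref{eq:edge}), the flow
out of $S$ along such a lowest edge is already $\gtrsim\ve^{1+h}\min_S f$.

For the flow into $S$, take $a\notin S$ and $b\in S$. We claim that
$\mu(a)Q(a,b)\lesssim f(a)\ve^{1+h}$. If $a\sim b$, this follows from
(\ref{eq:edge}). Otherwise $d:=d(a,b)\ge2$. A shortest path from $a$ to $b$
contains an edge between $S$ and $\A\setminus S$, so (\ref{eq:lip}) gives
\[
h\le\psi(a)+d/2\le\psi(a)+d-1 .
\]
Then Lemma \ref{lem:exc} yields
$\mu(a)Q(a,b)\lesssim f(a)\ve^{\psi(a)+d}\le f(a)\ve^{1+h}$, as claimed.

The two total flows are equal by (\ref{eq:balance}). Cancelling $\ve^{1+h}$, we
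obtain the cut inequality
\[
\min_{S}f\lesssim\max_{\A\setminus S}f ,
\]
with a constant independent of $S$. List the elements of $\A$ in decreasing
order of $f$, and let $S$ run through the initial segments of the list. Each
value of $f$ is at most a constant times the next one, so
$\max f\lesssim\min f$. Finally, $\min f\le\mu(a^*)\le1$ for $a^*\in\A^*$, and
$|\A|\max f\ge\mu(\R)\ge1/2$. Hence $f(a)\asymp1$ for every $a$.

\section{Necessity of $\kappa>0$}
\label{app:zero}

This example is not used in the proofs. Take $n=1$,
$\A={\mathbb Z}/6{\mathbb Z}$, $\C_1(a)=\{a-1,a,a+1\}$ and $U_1=\phi$, where
\[
\phi(0)=0.2,\qquad\phi(\pm1)=0.1,\qquad\phi(\pm2)=0,\qquad\phi(3)=0.3 .
\]
Both assumptions hold. Let $\kappa=0$. The relations (\ref{eq:balance}),
(\ref{eq:rest}), (\ref{eq:tail}) and $Q(a,b)\lesssim\ve^{d(a,b)}$ remain valid,
and we apply (\ref{eq:balance}) to singletons.

No excursion from elsewhere ends at the strict local minima $\pm2$, while
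$Q(\pm2,3)>0$, so $\mu(\pm2)=0$. An excursion from $0$, $-1$ or $3$ that ends
at $1$ must visit both $2$ and $1$, which takes two explorations. Since
$Q(1,0)\gtrsim\ve$, we get $\mu(1)\lesssim\ve$, and likewise
$\mu(-1)\lesssim\ve$. The flow into $3$ is thus $O(\ve^3)$, whereas the play
$3,3,2,1,1$ shows that $Q(3,1)\gtrsim\ve^2$. So $\mu(3)\lesssim\ve$, and every
stationary distribution gives the optimal action probability $O(\ve)$. Limit
points of the time-averaged laws of $z(k)$ are stationary, so the conclusion of
Theorem \ref{thm:hom} fails.

\begin{thebibliography}{99}

\bibitem{HWF} T. Hatanaka, Y. Wasa and M. Fujita, ``Cooperative environmental
monitoring for PTZ visual sensor networks: A payoff-based learning approach,''
arXiv:1302.2017, 2013.

\bibitem{GHF} T. Goto, T. Hatanaka and M. Fujita, ``Payoff-based inhomogeneous
partially irrational play for potential game theoretic cooperative control of
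multi-agent systems,'' arXiv:1107.4838, 2011.

\bibitem{MS} J. R. Marden and J. S. Shamma, ``Revisiting log-linear learning:
Asynchrony, completeness and payoff-based implementation,'' {\it Games Econ.
Behav.}, vol. 75, no. 2, pp. 788--808, 2012.

\bibitem{ZM} M. Zhu and S. Mart\'{\i}nez, ``Distributed coverage games for
mobile visual sensor networks,'' arXiv:1002.0367, 2010.

\bibitem{Young} H. P. Young, ``The evolution of conventions,''
{\it Econometrica}, vol. 61, no. 1, pp. 57--84, 1993.

\bibitem{Edmonds} J. Edmonds, ``Optimum branchings,'' {\it J. Res. Nat. Bur.
Standards}, vol. 71B, pp. 233--240, 1967.

\bibitem{IM} D. L. Isaacson and R. W. Madsen, {\it Markov Chains: Theory and
Applications}. Wiley, 1976.

\bibitem{HWFCF} T. Hatanaka, Y. Wasa, R. Funada, A. G. Charalambides and
M. Fujita, ``A payoff-based learning approach to cooperative environmental
monitoring for PTZ visual sensor networks,'' {\it IEEE Trans. Autom. Control},
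vol. 61, no. 3, pp. 709--724, 2016.

\bibitem{Tsitsiklis} J. N. Tsitsiklis, ``Markov chains with rare transitions
and simulated annealing,'' {\it Math. Oper. Res.}, vol. 14, no. 1, pp. 70--90,
1989.

\bibitem{Catoni} O. Catoni, ``Simulated annealing algorithms and Markov chains
with rare transitions,'' in {\it S\'eminaire de Probabilit\'es XXXIII}, Lecture
Notes in Math. 1709, Springer, 1999, pp. 69--119.

\bibitem{Pak} M. Pak, ``Stochastic stability and time-dependent mutations,''
{\it Games Econ. Behav.}, vol. 64, 2008.

\bibitem{BBF} M. Bena\"{\i}m, M. Bravo and M. Faure, ``On the occupation
measure of evolution models with vanishing mutations,'' arXiv:2602.06829, 2026.

\bibitem{CK} D. P. Connors and P. R. Kumar, ``Balance of recurrence order in
time-inhomogeneous Markov chains with application to simulated annealing,''
{\it Probab. Eng. Inform. Sci.}, vol. 2, 1988.

\bibitem{DKK} M. Desai, S. Kumar and P. R. Kumar, ``Quasi-statically cooled
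Markov chains,'' {\it Probab. Eng. Inform. Sci.}, vol. 8, 1994.

\bibitem{Hajek} B. Hajek, ``Cooling schedules for optimal annealing,''
{\it Math. Oper. Res.}, vol. 13, no. 2, pp. 311--329, 1988.

\bibitem{Kac} M. Kac, ``On the notion of recurrence in discrete stochastic
processes,'' {\it Bull. Amer. Math. Soc.}, vol. 53, pp. 1002--1010, 1947.

\bibitem{AKLLR} R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lov\'asz and
C. Rackoff, ``Random walks, universal traversal sequences, and the complexity
of maze problems,'' in {\it Proc. 20th FOCS}, 1979, pp. 218--223.

\bibitem{WGHF} Y. Wasa, T. Goto, T. Hatanaka and M. Fujita, ``Seeking optimal
equilibria for coverage games: Payoff-based learning approach,'' {\it Trans.
Inst. Syst. Control Inform. Eng.}, vol. 25, no. 9, pp. 247--255, 2012.

\bibitem{Maddux} A. Maddux {\it et al.}, ``Finite-time convergence to an
$\epsilon$-efficient Nash equilibrium in potential games,'' arXiv:2405.15497,
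2024.

\end{thebibliography}
\end{document}
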